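# Continuous-time stochastic approximation for Hamilton–Jacobi equations and the dynamics on the Aubry set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Robbins–Monro procedure for a solvable equation $H(x,Du)=0$ on a torus. Here $H$ is a smooth Tonelli Hamiltonian and the Wiener noise is additive, smooth in space and nondegenerate. For each gain $\alpha\in L^2\setminus L^1$, the procedure either converges almost surely to a single, random viscosity solution, or tends almost surely to $-\infty$. It converges for all such gains if and only if the Aubry set consists of finitely many hyperbolic equilibria. For nonincreasing gains, the condition $\alpha\in L^{3/2}$ is always sufficient, and it is necessary if and only if the Aubry set has positive topological entropy. If $H$ is independent of $x$, or the Aubry set is a hyperbolic periodic orbit, the exact condition on a nonincreasing gain is $\alpha\in L^{5/3}$.

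**Keywords:** stochastic approximation; Hamilton–Jacobi equations; Aubry set; topological entropy.

**AMS MSC 2020:** 62L20; 60H15; 35F21; 37J51.

## 1 Introduction

### 1.1

The Robbins–Monro method looks for a root of a map $R$ by following noisy observations of $R$ with a small gain. In the continuous-time form of Nevel'son and Khas'minskiĭ [NCh] it reads
$$\mathrm dX=\alpha(t)\big(R(X)\,\mathrm dt+\sigma\,\mathrm dW\big),\qquad \int_0^\infty\alpha=\infty,\quad\int_0^\infty\alpha^2<\infty .$$
Seidler and Žák [SZ] proved that the same two conditions on $\alpha$ suffice when $R$ is a nonlinear differential operator with a suitable Lyapunov function on a Hilbert space. Their hypotheses force the root to be unique, and they point out that the method gives little for multiple roots [SZ, Remark 2.3].

This leaves a basic question. Suppose that a partial differential equation has many solutions and that the noiseless evolution always finds one of them. For which gains does the noisy procedure do so too? We study this question for the equation
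$$H(x,Du)=0\quad\text{on } M=\mathbb R^d/\mathbb Z^d, \tag{1.1}$$
the Bellman equation of deterministic average-cost control. The procedure is
$$\mathrm dX=\alpha(t)\big(-H(x,DX)\,\mathrm dt+\mathrm dW_t(x)\big),\qquad X_0\in C(M). \tag{1.2}$$
We assume that $H$ is a smooth Tonelli Hamiltonian, that (1.1) is solvable, and that $W$ is smooth in $x$ and nondegenerate; see (H1) and (H2) below. Without noise, $X_t$ converges by a theorem of Fathi [Fa1].

With noise, the answer depends on the Hamiltonian flow on the Aubry set. For nonincreasing $\alpha\in L^2\setminus L^1$ we obtain the following necessary and sufficient conditions for convergence.

| Aubry set | Condition | For $\alpha=(1+t)^{-a}$, $\frac12<a\le1$ |
|---|---|---|
| finitely many hyperbolic equilibria | none | all $a$ |
| a hyperbolic periodic orbit, or all of $M$ with a translation flow | $\alpha\in L^{5/3}$ | $a>3/5$ |
| positive topological entropy | $\alpha\in L^{3/2}$ | $a>2/3$ |

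The first and last rows are characterizations: no other Hamiltonians have these classes of gains (Theorems 2.6 and 2.4). In particular, the classical conditions are insufficient already for $H=\frac12|p|^2$. Subtracting constants from $X_t$ does not in general restore convergence (Example 3.4).

The closest result on stochastic approximation that we know is due to Bravo and Cominetti [BC]. For maps that are nonexpansive in a norm on $\mathbb R^n$, and noise of bounded variance, they prove convergence for steps $k^{-a}$ with $\frac23<a\le1$. Theorem 2.4(i) adapts their device of subtracting an exponential average of the noise. Hamilton–Jacobi equations with noise of constant intensity are treated in [EKMS], [IK] and [DS], and we use the variational representation from that literature. Seeger [Se] showed, for $H=H(p)$ on $\mathbb R^d$, that such noise strictly raises the effective Hamiltonian. Our divergence results have the same source, namely that optimal curves exploit the noise. What is new here is the dichotomy, the exact conditions on the gain, and their relation to hyperbolicity and entropy.

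The next three subsections fix the setting. Section 2 contains the theorems and their proofs, and Section 3 contains examples.

### 1.2

We write $|x-y|$ for the distance on $M$, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_k$ for the $C^k$ norm. Positive constants $c,C$ may change from line to line. Curves are absolutely continuous, and a *loop at $x$* is a curve starting and ending at $x$.

We use standard facts about a separable, bounded, centred Gaussian process $(\xi_i)$; see [BLM, Chapters 5 and 13]. Let $n(\varrho)$ be the largest size of a $\varrho$-separated set for the metric $(\mathbf E|\xi_i-\xi_j|^2)^{1/2}$. Then
$$\operatorname{Var}\sup\xi_i\le\sup\operatorname{Var}\xi_i, \tag{1.3}$$
$$c\sup_{\varrho>0}\varrho\sqrt{\log n(\varrho)}\le\mathbf E\sup\xi_i\le C\int_0^\infty\sqrt{\log n(\varrho)}\,\mathrm d\varrho . \tag{1.4}$$
Moreover, $\mathbf E\sup\xi_i$ does not decrease when this metric increases (Sudakov–Fernique).

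### 1.3

The following hypotheses are in force throughout.

**(H1)** *$H\in C^\infty(M\times\mathbb R^d)$ is Tonelli, that is, $D_p^2H$ is positive definite and $H(x,p)/|p|\to\infty$ as $|p|\to\infty$. Equation (1.1) has a viscosity solution.*

**(H2)** *$W$ is a Wiener process in every Sobolev space $W^{k,2}(M)$, and $\mathbf E|W_1(x)-W_1(y)|^2\ge c|x-y|^2$ for all $x,y\in M$.*

For (H2) it is enough to drive the $2d$ modes $\cos2\pi x_i$, $\sin2\pi x_i$ by independent Brownian motions. Viscosity solutions of (1.1) are called *roots*, and $\mathcal R$ is the set of roots. A *gain* is a strictly positive Borel function in $L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$. It is *monotone* if it is nonincreasing.

We change time by setting
$$s(t)=\int_0^t\alpha,\qquad Y_{s(t)}=X_t,\qquad \varepsilon(s(t))=\alpha(t)^{1/2},\qquad B_{s(t)}=\int_0^t\alpha^{1/2}\,\mathrm dW .$$
Then $B$ has the law of $W$, and (1.2) becomes $\mathrm dY=-H(x,DY)\,\mathrm ds+\mathrm dZ$, where $Z_s=\int_0^s\varepsilon\,\mathrm dB$. Also
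$$\int_0^{s(t)}\varepsilon^q=\int_0^t\alpha^{1+q/2}. \tag{1.5}$$
Thus $\alpha\in L^2,\ L^{5/3},\ L^{3/2}$ correspond to $\varepsilon\in L^2,\ L^{4/3},\ L^1$. Every positive nonincreasing $\varepsilon\in L^2$ comes from a monotone gain, through $t(s)=\int_0^s\varepsilon^{-2}$.

By Doob's inequality and the Sobolev embedding, deterministic $f$ satisfy
$$\mathbf E\sup_s\Big\|\int_0^sf\,\mathrm dB\Big\|_k^2\le C_k\int_0^\infty f^2 . \tag{1.6}$$
Hence $Z$ converges almost surely in every $C^k$, and $\delta_r=\sup_{s,s'\ge r}\|Z_s-Z_{s'}\|_1$ tends to $0$.

The integral of the noise along a curve is defined pathwise:
$$N_{r,s}(\gamma)=Z_s(\gamma_s)-Z_r(\gamma_r)-\int_r^sDZ_\tau(\gamma_\tau)\cdot\dot\gamma_\tau\,\mathrm d\tau . \tag{1.7}$$
It depends only on the increments of $Z$ in $[r,s]$. For deterministic $\gamma$ it is the Wiener integral $\int_r^s\varepsilon\,\mathrm dB_\tau(\gamma_\tau)$, so
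$$\operatorname{Var}N_{r,s}(\gamma)\le C\int_r^s\varepsilon^2,\qquad \operatorname{Var}\big(N_{r,s}(\gamma)-N_{r,s}(\gamma')\big)\asymp\int_r^s\varepsilon^2|\gamma-\gamma'|^2 . \tag{1.8}$$

Let $L(x,v)=\sup_p\{p\cdot v-H(x,p)\}$. As in [EKMS], [IK] and [Se, §2.3], the solution is defined by
$$Y_s(x)=\inf_{\gamma_s=x}\Big\{Y_0(\gamma_0)+\int_0^sL(\gamma,\dot\gamma)+N_{0,s}(\gamma)\Big\}. \tag{1.9}$$
This is the usual formula for the viscosity solution $V=Y-Z$ of $\partial_sV+H(x,DV+DZ_s)=0$.

### 1.4

We recall some weak KAM theory from [Fa1], [Fa2], [FS] and [Be1]. Each Tonelli Hamiltonian has a unique *critical value* $e$ for which $H(x,Du)=e$ is solvable; by (H1), ours is $0$. A *subsolution* is a Lipschitz function with $H(x,Du)\le0$ almost everywhere. Let $S_s$ be the solution operator (1.9) without noise.

**(K1)** The maps $S_s$ are nonexpansive on $C(M)$ and commute with the addition of constants. Their common fixed points are the roots. The family $S_1(C(M))$ is equi-Lipschitz. For every $u\in C(M)$, $S_su$ converges uniformly to a root.

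**(K2)** The *Aubry set* $\tilde{\mathcal A}\subseteq\{H=0\}$ is nonempty, compact and invariant under the Hamiltonian flow. Its projection $\mathcal A\subseteq M$ consists of the points at which there are loops with duration tending to $\infty$ and $\int L\to0$. Every $C^1$ subsolution $w$ satisfies $\tilde{\mathcal A}=\{(x,Dw(x)):x\in\mathcal A\}$. There is a $C^{1,1}$ subsolution with $H(x,Dw)<0$ outside $\mathcal A$ [Be1, Theorem B].

**(K3)** If $z$ is the projection of an orbit in $\tilde{\mathcal A}$, then $\frac{\mathrm d}{\mathrm ds}u(z_s)=L(z_s,\dot z_s)$ for every subsolution $u$. A root minus a subsolution attains its minimum on $\mathcal A$. In particular, roots that agree on $\mathcal A$ coincide.

Fix $w$ as in the last sentence of (K2), and put
$$b=D_pH(x,Dw),\qquad U=-H(x,Dw),\qquad\hat L(x,v)=L(x,v)-Dw(x)\cdot v .$$
The field $b$ is Lipschitz. Its flow $\phi$ preserves $\mathcal A=\{U=0\}$, where it is the projection of the Hamiltonian flow. The curves $s\mapsto\phi_sx$ with $x\in\mathcal A$ are called *Aubry orbits*. The function $\hat L(x,\cdot)$ has a nondegenerate minimum $U(x)$ at $b(x)$, so by convexity
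$$\hat L(x,v)\ge U(x)+c\min\{|v-b(x)|^2,|v-b(x)|\}. \tag{1.10}$$

We call $J_{r,s}(\gamma)=\int_r^s\hat L(\gamma,\dot\gamma)\ge0$ the *cost* of $\gamma$. For a loop it equals $\int L$. With $\bar Y=Y-w$, (1.9) gives
$$\bar Y_s(x)=\inf_{\gamma_s=x}\big\{\bar Y_r(\gamma_r)+J_{r,s}(\gamma)+N_{r,s}(\gamma)\big\},\qquad r<s. \tag{1.11}$$
From (1.10) and (1.7) we get
$$\int_r^s|\dot\gamma|\le C\big(s-r+J_{r,s}(\gamma)\big),\qquad |N_{r,s}(\gamma)|\le C\delta_r\big(1+s-r+J_{r,s}(\gamma)\big). \tag{1.12}$$
Finally, (1.10) and Gronwall's lemma give:

**(K4)** If $J_{0,T}(\gamma^n)\to0$, then a subsequence of $(\gamma^n)$ converges uniformly to an Aubry orbit, and the derivatives converge in $L^1(0,T)$.

## 2 Main results

We first show that only two kinds of behaviour occur.

**Theorem 2.1.** *Assume (H1), (H2), and let $\alpha$ be a gain. Then either $X_t$ converges uniformly to a random root almost surely, or $X_t\to-\infty$ uniformly almost surely. Which case occurs does not depend on $X_0$.*

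In the first case we call $\alpha$ *admissible*.

*Proof.* a) We show that almost surely, for every $T$,
$$\operatorname{dist}(Y_s,\mathcal R)\to0,\qquad\sup_{0\le h\le T}\|Y_{s+h}-Y_s\|\to0\qquad(s\to\infty). \tag{2.1}$$
Let $1\le h\le T$, and let $s$ be so large that $C\delta_s\le\frac12$ in (1.12). Compare formula (1.11) for $\bar Y_{s+h}(x)$ with the same formula without $N$. A segment from a minimum point of $\bar Y_s$ to $x$ shows that both infima are at most $\min\bar Y_s+C_T$. By (1.12), both may therefore be restricted to curves of cost at most $C_T'$. Hence
$$\sup_{1\le h\le T}\|Y_{s+h}-S_hY_s\|\le C_T''\delta_s .$$

Modulo constants, $S_1(C(M))$ is relatively compact. So (K1) implies $\sup_u\operatorname{dist}(S_hu,\mathcal R)\to0$ as $h\to\infty$, and the first part of (2.1) follows. Choose roots $u_s$ with $\|Y_s-u_s\|\to0$. The same estimate gives $\|Y_{s+h}-u_s\|\to0$ uniformly in $1\le h\le T+1$, which proves the second part. Roots are equi-Lipschitz, so the oscillation of $Y_s$ on $M$ stays bounded.

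b) For $x\in\mathcal A$, the process $m_s(x)=N_{0,s}(\phi_\cdot x)$ is an $L^2$-bounded martingale. Aubry orbits have zero cost, so by (1.11)
$$s\mapsto\bar Y_s(\phi_sx)-m_s(x)\quad\text{is nonincreasing.} \tag{2.2}$$
Almost surely, therefore, $\ell(x)=\lim_s\bar Y_s(\phi_sx)\in[-\infty,\infty)$ exists for all $x$ in a countable dense subset of $\mathcal A$.

If one of these limits is $-\infty$, then $Y_s\to-\infty$ uniformly. Otherwise $Y_s$ stays bounded. By (2.1), every sequence of times tending to $\infty$ then has a subsequence $s_n$ along which $Y$ converges to a root $u$. By (K3), $u-w$ is constant on Aubry orbits, so
$$(u-w)(x)=\lim_n(u-w)(\phi_{s_n}x)=\ell(x).$$
This determines $u$ on $\mathcal A$, hence on $M$. Thus $Y_s$ converges.

c) By (1.11), the solution started from $0$ at time $r$ stays within $\|Y_r\|$ of $Y$. So the event $\{Y_s\to-\infty\}$ does not depend on $X_0$, and it is a tail event for the increments of $B$. Kolmogorov's zero–one law completes the proof. □

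The next two lemmas are our tests for admissibility.

**Lemma 2.2.** *Suppose that almost surely $Z_s=\Psi_s-\Psi_0+\int_0^sF_r\,\mathrm dr$, where $\Psi$ and $F$ are continuous $C^1(M)$-valued processes, not necessarily adapted. Suppose also that almost surely $\sup_s\|\Psi_s\|_1<\infty$ and*
$$\int_0^\infty\max_M\big(b\cdot D\Psi_s-F_s+K|D\Psi_s|^2-U\big)^+\,\mathrm ds<\infty\quad\text{for every }K>0. \tag{2.3}$$
*Then $\alpha$ is admissible.*

*Proof.* By (1.7),
$$N_{0,s}(\gamma)=\Psi_s(\gamma_s)-\Psi_0(\gamma_0)+\int_0^s\big(F_r(\gamma_r)-D\Psi_r(\gamma_r)\cdot\dot\gamma_r\big)\,\mathrm dr .$$
By Fenchel's inequality and Taylor's formula, for some random $K$,
$$\hat L(x,v)-D\Psi\cdot v\ge-H(x,Dw+D\Psi)\ge U-b\cdot D\Psi-K|D\Psi|^2 .$$
So $J_{0,s}+N_{0,s}$ is bounded below, uniformly in $s$ and in the curve. Hence $Y$ is bounded below, and Theorem 2.1 applies. □

**Lemma 2.3.** *Let $z$ be an Aubry orbit, and let $I_j\subset\mathbb R_{\ge0}$ be nonoverlapping compact intervals of length at least $1$. Let $\gamma^j$ be a deterministic curve on $I_j$ that agrees with $z$ at both endpoints, and put $v_j=(\int_{I_j}\varepsilon^2|\gamma^j-z|^2)^{1/2}$. If $J(\gamma^j)\le Cv_j$ for all $j$ and $\sum v_j=\infty$, then $\alpha$ is not admissible.*

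*Proof.* The variables $G_j=(N_{I_j}(z)-N_{I_j}(\gamma^j)-J(\gamma^j))^+$ are independent, and $\mathbf P(G_j\ge v_j)\ge c$ by (1.8). Thus $\sum\mathbf E(G_j\wedge1)=\infty$, and $\sum G_j=\infty$ almost surely. In (1.11), use the curve that follows $\gamma^j$ when $G_j>0$ and follows $z$ at all other times. This gives
$$\bar Y_s(z_s)\le\bar Y_0(z_0)+m_s(z_0)-\sum_{I_j\subseteq[0,s]}G_j\longrightarrow-\infty. \qquad\square$$

For $a\ge0$ put
$$\Gamma_a(T)=\mathbf E\sup\Big\{\int_0^T\mathrm dB_s(\gamma_s):\ J_{0,T}(\gamma)\le a\Big\},$$
with the integral understood as in (1.7). For $a=0$ the supremum runs over the Aubry orbits. The function $\Gamma_0$ is subadditive, so
$$\Gamma=\lim_{T\to\infty}\Gamma_0(T)/T\in[0,\infty)$$
exists. Let $h_{\rm top}$ be the topological entropy of $\phi$ on $\mathcal A$.

**Theorem 2.4.** *Assume (H1), (H2).*

*(i) Every monotone gain in $L^{3/2}$ is admissible.*

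*(ii) For every monotone gain outside $L^{3/2}$,*
$$\lim_{t\to\infty}\frac{X_t}{\int_0^t\alpha^{3/2}}=-\Gamma\quad\text{uniformly on $M$, almost surely.}$$

*(iii) The following are equivalent: $h_{\rm top}>0$; $\ \Gamma>0$; every admissible monotone gain belongs to $L^{3/2}$.*

*Proof.* a) Put
$$\zeta_s=\int_0^se^{-(s-r)}\,\mathrm dZ_r=Z_s-\int_0^se^{-(s-r)}Z_r\,\mathrm dr .$$
Then $Z_s=\zeta_s+\int_0^s\zeta_r\,\mathrm dr$, and $\zeta$ is almost surely bounded in every $C^k$. By (1.6), $\mathbf E\|\zeta_s\|_2^2\le C\int_0^se^{-2(s-r)}\varepsilon(r)^2\,\mathrm dr$. So for every gain
$$\int_0^\infty\|\zeta_s\|_2^2\,\mathrm ds<\infty\quad\text{almost surely.} \tag{2.4}$$
For a monotone gain we also have $\mathbf E\|\zeta_s\|_2\le C(\varepsilon(s/2)+e^{-s/2})$. If $\varepsilon\in L^1$, Lemma 2.2 therefore applies with $\Psi=F=\zeta$. This proves (i).

b) For compactly supported $f\in L^2(\mathbb R_{\ge0})$ put
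$$\mathfrak p(f)=\mathbf E\sup_{x\in\mathcal A}\int f(s)\,\mathrm dB_s(\phi_sx).$$
This is a seminorm. It is invariant under right shifts of $f$, because $\phi_u\mathcal A=\mathcal A$. By (1.6) and (1.7), $\mathfrak p(f)\le C(1+|I|)\|f\|_{L^2}$ when $f$ is supported in an interval $I$.

Let $f\ge0$ be supported in $[0,T]$, and put $f_n=\int_0^nf(\cdot-u)\,\mathrm du$. By convexity, $\mathfrak p(f_n)\le n\,\mathfrak p(f)$. The difference $f_n-(\int f)\mathbf 1_{[0,n]}$ is bounded by $\int f$ and supported in $[0,T]\cup[n,n+T]$. Its seminorm is thus bounded in $n$. Dividing by $n$ and letting $n\to\infty$, we obtain
$$\mathfrak p(f)\ge\Gamma\int f . \tag{2.5}$$

Now suppose that $\Theta(s)=\int_0^s\varepsilon$ tends to $\infty$. By (2.2), $\min\bar Y_s\le\max\bar Y_0+\min_{\mathcal A}m_s$. By (2.5) and symmetry, the last term has mean at most $-\Gamma\Theta(s)$. By (1.3) and (1.8), its variance is bounded. Choose $s_n$ with $\Theta(s_n)=n$. Chebyshev's inequality and the Borel–Cantelli lemma give $\limsup_n\min Y_{s_n}/n\le-\Gamma$. Using (2.2) between the times $s_n$, and the bound on the oscillation, we get
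$$\limsup_{s\to\infty}\ \max Y_s/\Theta(s)\le-\Gamma\quad\text{almost surely.}$$

c) Let $\varepsilon$ be nonincreasing. Divide $\mathbb R_{\ge0}$ into intervals $I_j=[s_j,s_{j+1}]$ of lengths $T_j\ge1$. Let $a_j\in(0,1]$ be numbers such that $\delta_{s_j}T_j/a_j\to0$ almost surely. We claim that almost surely
$$\inf_n\Big\{\min Y_{s_n}+\sum_{j<n}\varepsilon(s_j)\Gamma_{a_j}(T_j)\Big\}>-\infty . \tag{2.6}$$

Put $G_j=\sup\{-N_{I_j}(\gamma):J_{I_j}(\gamma)\le a_j\}$. For large $j$, (1.12) gives $|N_{I_j}|\le a_j/4+J_{I_j}/2$. Testing with an Aubry orbit shows that $G_j\ge-a_j/4$. On the other hand, curves of cost greater than $a_j$ have $J+N\ge a_j/4$. Hence $J+N\ge-G_j$ for all curves on $I_j$, and
$$\min\bar Y_{s_{j+1}}\ge\min\bar Y_{s_j}-G_j .$$
The $G_j$ are independent, and their variances are summable by (1.3). So $\sum(G_j-\mathbf EG_j)$ converges almost surely. By the Sudakov–Fernique inequality, $\mathbf EG_j\le\varepsilon(s_j)\Gamma_{a_j}(T_j)$. This proves (2.6).

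Take $T_j=T$ and $a_j=a$. Since $\sum_{j<n}\varepsilon(jT)\le\varepsilon(0)+\Theta(nT)/T$, (2.6) and (2.1) give, for $\varepsilon\notin L^1$,
$$\liminf_{s\to\infty}\ \min Y_s/\Theta(s)\ge-\Gamma_a(T)/T .$$
By (K4) and dominated convergence, $\Gamma_a(T)\to\Gamma_0(T)$ as $a\to0$. Let $a\to0$ and then $T\to\infty$. Together with b) and (1.5), this proves (ii).

d) Let $n_T(\varrho)$ be the largest size of a $\varrho$-separated subset of $\mathcal A$ for the metric
$$d_T(x,y)=\Big(\frac1T\int_0^T|\phi_sx-\phi_sy|^2\,\mathrm ds\Big)^{1/2}.$$
By (1.4) and (1.8),
$$c\varrho\sqrt{\frac{\log n_T(\varrho)}T}\le\frac{\Gamma_0(T)}T\le C\int_0^{\sqrt d}\sqrt{\frac{\log n_T(r)}T}\,\mathrm dr . \tag{2.7}$$
We have $d_T(x,y)\le\max_{s\le T}|\phi_sx-\phi_sy|\le e^{CT}|x-y|$. Hence $T^{-1}\log n_T(r)$ is at most $C(1+|\log r|)$ for $T\ge1$, and its upper limit is at most $h_{\rm top}$. It follows that $\Gamma\le C\sqrt{h_{\rm top}}$.

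Conversely, let $\Gamma=0$. Then $\log n_T(\varrho)=o(T)$ for every $\varrho$, by (2.7). We use a familiar coding argument, cf. [Ka]. Fix $r>0$, an $r$-net of $M$ with $m$ points, and $\theta\in(0,\frac12)$. Let $T$ be an integer. The maps $\phi_s$, $|s|\le1$, are uniformly Lipschitz, so $\sum_{j<T}|\phi_jx-\phi_jy|^2\le CT\,d_T(x,y)^2$. If $\varrho$ is small, $d_T(x,y)\le\varrho$ therefore implies $|\phi_jx-\phi_jy|\le r$ for all but $\theta T$ integers $j\in[0,T)$.

Encode $y\in\mathcal A$ by a nearest point $x$ of a maximal $\varrho$-separated set, by the exceptional times $j$, and by a net point nearest to $\phi_jy$ at each of them. Points with the same code are $2r$-close at the times $0,\dots,T-1$. The number of codes is at most $n_T(\varrho)\sum_{i\le\theta T}\binom Ti m^i$. Its exponential growth rate tends to $0$ as $\theta\to0$. Since $r$ is arbitrary, $h_{\rm top}=0$.

e) If $\Gamma>0$, then by (ii) no monotone gain outside $L^{3/2}$ is admissible. Let $\Gamma=0$. Choose $T_k\ge1$ and $a_k\in(0,1]$ with $\Gamma_{a_k}(T_k)\le2^{-k}T_k$. Choose integers $n_k$ so large that $\varepsilon_k=1/(n_kT_k)$ satisfies
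$$\varepsilon_k\le\varepsilon_{k-1}/2,\qquad\varepsilon_k\le2^{-k}a_k^2/T_k^2 .$$
Define $\varepsilon$ in stages: in stage $k$ it equals $\varepsilon_k$ on $n_k$ consecutive intervals of length $T_k$. This stage contributes $1$ to $\int\varepsilon$ and $\varepsilon_k$ to $\int\varepsilon^2$. So $\varepsilon\in L^2\setminus L^1$.

If stage $k$ starts at time $r_k$, then $\mathbf E\delta_{r_k}^2\le C\varepsilon_k$ by (1.6). Hence $\delta_{r_k}T_k/a_k\to0$ almost surely, and (2.6) applies. Stage $k$ contributes at most $2^{-k}$ to the sum in (2.6). Thus $Y$ does not tend to $-\infty$, and we have found an admissible monotone gain outside $L^{3/2}$. □

We turn to Aubry sets with regular dynamics. Put $\rho=\operatorname{dist}(\cdot,\mathcal A)$, and consider the following condition.

**(H3)** *$\mathcal A$ is a finite disjoint union of smoothly embedded tori, of dimensions between $0$ and $d$. On each of them $\phi$ is smoothly conjugate to a translation flow, possibly trivial. Moreover, $w$ can be chosen so that $U\ge c\rho^2$.*

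Hyperbolicity always refers to the Hamiltonian flow. For a periodic orbit it is understood within the energy level.

**Theorem 2.5.** *Assume (H1), (H2).*

*(i) If some $\phi$-invariant probability measure on $\mathcal A$ is not concentrated on rest points, then every admissible monotone gain belongs to $L^{5/3}$.*

*(ii) Assume (H3). If $\mathcal A$ is finite, every gain is admissible. If $\mathcal A$ is infinite, a monotone gain is admissible if and only if it belongs to $L^{5/3}$.*

*(iii) Condition (H3) holds if $\tilde{\mathcal A}$ is a finite union of hyperbolic equilibria and hyperbolic periodic orbits.*

Part (iii) is close to Bernard's construction of smooth subsolutions under the same hypothesis [Be2]. We include a proof of the form that we need.

*Proof.* a) For (i), take an ergodic measure $\mu$ that is not concentrated on rest points. There is $\theta\in(0,1]$ with $\kappa=\int|\phi_\theta x-x|^2\,\mathrm d\mu>0$. By Birkhoff's theorem, there is an Aubry orbit $z$ for which $q(s)=|z_{s+\theta}-z_s|^2$ has long-time average $\kappa$. Note that $q\le d$.

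Fix a Lipschitz function $\psi\colon[0,1]\to[0,1]$ that vanishes at $0$ and $1$ and equals $1$ outside a set of measure $\kappa/(4d)$. On an interval $I=[a,a+\tau]$ with $\tau\ge1$, put
$$\gamma_s=z_{s+\theta\psi((s-a)/\tau)} .$$
This curve stays in $\mathcal A$ and satisfies $|\dot\gamma-b(\gamma)|\le C/\tau$, so $\hat L\le C/\tau^2$ along it. Call $I$ *good* if the average of $q$ over $I$ is at least $\kappa/2$. For good intervals,
$$J(\gamma)\le C/\tau,\qquad\int_I|\gamma-z|^2\ge c\tau . \tag{2.8}$$

Let $\varepsilon\notin L^{4/3}$ be nonincreasing, and put $\varepsilon_n=\varepsilon(2^{n+1})$. Let $\tau_n$ be the power of two in $[\varepsilon_n^{-2/3},2\varepsilon_n^{-2/3})$. By Cauchy condensation, $\sum2^n\tau_n^{-2}=\infty$. The indices with $\tau_n>2^n$ contribute a finite amount, and we discard them.

For each remaining large $n$, cut $[2^n,2^{n+1}]$ into intervals of length $\tau_n$. The average of $q$ over this block is at least $3\kappa/4$, so a proportion at least $\kappa/(4d)$ of the intervals is good. In the notation of Lemma 2.3, each good interval has
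$$v\ge c\varepsilon_n\tau_n^{1/2}\ge c/\tau_n\ge cJ(\gamma).$$
The sum of these $v$ is at least $c\sum2^n\tau_n^{-2}=\infty$. Lemma 2.3 proves (i).

b) Suppose that (H3) holds and some torus has positive dimension. If the flow on it is nontrivial, (i) applies. If the flow is trivial, choose a smooth arc $\sigma\colon[0,1]\to\mathcal A$ in this torus with $\sigma(0)\ne\sigma(1)$, and a function $\psi$ of the above kind. Take $z\equiv\sigma(0)$ and $\gamma_s=\sigma(\psi((s-a)/\tau))$. Then (2.8) holds on every interval, and the rest of a) is unchanged. This proves the necessity in (ii).

c) For sufficiency, let $\pi$ be the nearest-point projection onto $\mathcal A$ in a tubular neighbourhood. Let $\chi$ be a smooth cut-off supported in that neighbourhood and equal to $1$ near $\mathcal A$. Extend functions on $\mathcal A$ to $M$ by $\Pi f=\chi\cdot(f\circ\pi)$. With $\zeta$ as in (2.4), put $\zeta'=\zeta-\Pi(\zeta|_{\mathcal A})$. Then $\zeta'$ vanishes on $\mathcal A$, and
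$$Z_s=\zeta'_s+\int_0^s\zeta'_r\,\mathrm dr+\Pi(Z_s|_{\mathcal A}).$$
By (H3), any function $f$ that vanishes on $\mathcal A$ and has Lipschitz constant $l$ satisfies
$$|f|\le l\rho\le U/2+Cl^2 . \tag{2.9}$$

Let $\mathcal A$ be finite. Put $\eta_s=(Z_s-Z_\infty)|_{\mathcal A}$, $\Psi=\zeta'+\Pi\eta$ and $F=\zeta'$. The gradient $D\Pi\eta_s$ vanishes in a fixed neighbourhood of $\mathcal A$ and tends to $0$ uniformly. So for large $s$,
$$b\cdot D\Pi\eta_s+2K|D\Pi\eta_s|^2\le U/2 .$$
Apply (2.9) to $b\cdot D\zeta'-\zeta'$. The integrand in (2.3) is then at most $C_K\|\zeta_s\|_2^2$ for large $s$. By (2.4) and Lemma 2.2, every gain is admissible.

d) Now let $\mathcal A$ be infinite, and let $\varepsilon\in L^{4/3}$ be nonincreasing. Define $y$ and $\lambda$ by
$$y'=\varepsilon^2-2y^{3/2},\qquad y(0)=0,\qquad\lambda=\sqrt y .$$
On $[s/2,s]$ we have $y'\le-y^{3/2}$ wherever $y\ge\varepsilon(s/2)^{4/3}$. Hence $y(s)\le\max\{\varepsilon(s/2)^{4/3},16s^{-2}\}$, and $y\in L^1$.

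On $\mathcal A$, put
$$\eta_s(x)=\int_0^se^{-\int_r^s\lambda}\,\varepsilon(r)\,\mathrm dB_r(\phi_{r-s}x),$$
so that $\mathrm d\eta=-(\lambda\eta+b\cdot D\eta)\,\mathrm ds+\mathrm dZ|_{\mathcal A}$. By (H3), there are $\phi$-invariant Sobolev norms of every order on $\mathcal A$. The Itô isometry in such a norm gives
$$\mathbf E\|\eta_s\|_2^2\le C\int_0^se^{-2\int_r^s\lambda}\,\varepsilon(r)^2\,\mathrm dr=Cy(s).$$
In these norms, $\int_0^s\varepsilon\,\mathrm dB_r\circ\phi_r$ is an $L^2$-bounded martingale. Integration by parts bounds $\eta_s\circ\phi_s$ by twice its supremum. So $\eta$ is almost surely bounded in $C^2(\mathcal A)$.

Take $\Psi=\zeta'+\Pi\eta$ and $F=\zeta'+\Pi(\lambda\eta+b\cdot D\eta)$. Since $b$ is tangent to $\mathcal A$, the function $b\cdot D\Psi-F+\lambda\Pi\eta$ vanishes on $\mathcal A$. Its Lipschitz constant is at most $C(\|\zeta\|_2+\|\eta\|_2)$. By (2.9), the integrand in (2.3) is at most
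$$C_K\big(\|\zeta\|_2^2+\|\eta\|_2^2+\lambda\|\eta\|_2\big).$$
The first term is integrable by (2.4), and the other two have expectation at most $Cy$. Lemma 2.2 completes the proof of (ii).

e) In (iii), the components of $\mathcal A$ are points and smooth circles, so only the bound on $U$ needs proof. Let $g$ be smooth, equal to $\rho^2$ near $\mathcal A$ and positive outside $\mathcal A$. The critical value $e_\theta$ of $H^\theta=H+\theta g$ lies in $[0,\theta\max g]$. It suffices to find $\theta>0$ with $e_\theta=0$. Indeed, (K2) for $H^\theta$ then gives a $C^{1,1}$ function $w'$ with $H(x,Dw')\le-\theta g$.

Let $u_\theta$ solve $H^\theta(x,Du)=e_\theta$, with $u_\theta(0)=0$. Along a sequence $\theta\to0$, these functions converge uniformly to a root $u$. The set $\Sigma=(u-w)(\mathcal A)$ is finite by (K3). Take a recurrent orbit in the Aubry set of $H^\theta-e_\theta$, with projection $\gamma$, and put $f(s)=(u_\theta-w)(\gamma_s)$. By (K3),
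$$f'=\hat L(\gamma,\dot\gamma)-\theta g(\gamma)+e_\theta\ge U(\gamma)-C\theta .$$
Fix a small $r>0$. For small $\theta$ we have $f'>0$ whenever $\operatorname{dist}(f,\Sigma)>r$. Such levels can only be crossed upwards, so by recurrence they are never attained. Thus $f$ has oscillation at most $2r$.

It follows that $\sup_sJ_{s,s+1}(\gamma)\to0$ as $\theta\to0$. The orbits have bounded energy, hence uniformly Lipschitz velocities. By (1.10), for small $\theta$ the whole orbit lies in an arbitrarily small neighbourhood of one component $O$ of $\tilde{\mathcal A}$. Since $g$ and $Dg$ vanish on $\mathcal A$, $O$ is also an orbit of $H^\theta$, with energy $0$.

Suppose that $O$ is an equilibrium. By hyperbolicity, for small $\theta$ it is the only complete orbit of $H^\theta$ in a fixed neighbourhood. Hence $e_\theta=0$.

Suppose that $O$ is periodic. By hyperbolicity, the complete orbits of $H^\theta$ in a fixed neighbourhood form a smooth family of closed orbits $O_e$, indexed by the energy, with $O_0=O$. By Hamilton's equations, $\frac{\mathrm d}{\mathrm de}\oint_{O_e}p\cdot\mathrm dx$ equals the period, so this integral is strictly increasing in $e$. It vanishes at $e=0$ and at $e=e_\theta$, because by (K2) both orbits lie on graphs of differentials. Again $e_\theta=0$. □

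We can now say exactly when the classical conditions on the gain suffice.

**Theorem 2.6.** *Under (H1) and (H2), the following are equivalent:*

*(i) every gain is admissible;*

*(ii) every monotone gain is admissible;*

*(iii) $\tilde{\mathcal A}$ is a finite set of hyperbolic equilibria.*

*Proof.* Theorem 2.5 shows that (iii) implies (i), and (i) trivially implies (ii). Assume (ii), and let $\mathcal Z$ be the set of rest points in $\mathcal A$. There are monotone gains outside $L^{5/3}$. So by Theorem 2.5(i), every invariant probability measure on $\mathcal A$ is concentrated on $\mathcal Z$.

a) We claim that for each $z\in\mathcal Z$ there is $c_z>0$ such that
$$J(\gamma)\ge\frac{c_z}T\int_0^T|\gamma-z|^2\quad\text{for all loops at $z$ of duration }T\ge1. \tag{2.10}$$
Suppose not. Put $\varepsilon_0=1$ and proceed inductively. Let $\theta_k=\min\{2^{-k},\varepsilon_{k-1}/\sqrt d\}$. Choose a loop $\gamma^k$ at $z$, of duration $T_k\ge1$, such that
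$$J(\gamma^k)<v_k:=\theta_kV_k/T_k,\qquad\text{where } V_k=\int_0^{T_k}|\gamma^k-z|^2 .$$
Put $\varepsilon_k=\theta_k\sqrt{V_k}/T_k$. Then
$$0<\varepsilon_k\le\varepsilon_{k-1},\qquad\varepsilon_k\sqrt{V_k}=v_k\le d,\qquad\varepsilon_k^2T_k=\theta_kv_k .$$
For $k=1,2,\dots$ in turn, let $\varepsilon$ equal $\varepsilon_k$ on $\lceil1/v_k\rceil$ consecutive intervals of length $T_k$. Then $\int\varepsilon^2\le(1+d)\sum\theta_k<\infty$. Apply Lemma 2.3 to the constant orbit $z$, with a copy of $\gamma^k$ on each of these intervals. It shows that the resulting monotone gain is not admissible, contradicting (ii).

b) Each $z\in\mathcal Z$ corresponds to a hyperbolic equilibrium. Suppose not. Then the Euler–Lagrange equation linearized at $z$ has a nonzero periodic, possibly constant, solution $\xi$. Put $\psi(s)=\sin(\pi s/T)$ and $\gamma=z+r\psi\xi$ on $[0,T]$.

We have $L(z,0)=0$ and $D_xL(z,0)=0$, and the term linear in $\dot\gamma$ integrates to zero. Let $Q$ be the symmetric bilinear form of the second variation on $[0,T]$. Then $J(\gamma)=\frac12r^2Q(\psi\xi,\psi\xi)+o(r^2)$ as $r\to0$. Expanding gives
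$$Q(\psi\xi,\psi\xi)=Q(\xi,\psi^2\xi)+\int_0^T\dot\psi^2\,D_v^2L(z,0)\xi\cdot\xi .$$
The first term vanishes because $\xi$ solves the linearized equation. The second is at most $C/T$. But for large $T$ the right-hand side of (2.10) is at least $cr^2$, with $c$ independent of $T$. Taking $T$ large and then $r$ small gives a contradiction.

Hyperbolic equilibria are isolated, so the compact set $\mathcal Z$ is finite.

c) Suppose that there is $x\in\mathcal A\setminus\mathcal Z$. The closure of its forward orbit carries an invariant probability measure, so it contains some $z\in\mathcal Z$.

By hyperbolicity, there are $r_0,\nu>0$ such that an Aubry orbit $y$ staying within $r_0$ of $z$ on $[-\tau,\tau]$ satisfies $|y_0-z|\le Ce^{-\nu\tau}$. For small $r$, choose $\tau\ge1$ of order $\log(1/r)$ with $Ce^{-\nu\tau}<r$. An Aubry orbit with $|y_0-z|\ge r$ must then reach distance $r_0$ from $z$ during $[-\tau,\tau]$. Its speed is bounded, so $\int_{-\tau}^\tau|y-z|^2\ge2c_1$, with $c_1>0$ independent of $r$.

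By (K4), there is $a\in(0,r)$ with the following property. Every curve of duration $2\tau$ and cost at most $a$ that avoids the open ball $B(z,r)$ satisfies $\int|\gamma-z|^2\ge c_1$.

By (K2) and (K4), some loop at $x$ has cost at most $a$ and enters $B(z,r)$. Extend it periodically, and take the arc through $x$ between two successive visits to the closed ball. Let $T'$ be its duration. Join both ends to $z$ by segments of duration $1$. Since $\hat L$ is locally Lipschitz and $\hat L(z,0)=0$, we obtain a loop $\gamma$ at $z$ with duration $T=T'+2$ and $J(\gamma)\le Cr$.

Cutting the arc into pieces of duration $2\tau$ gives $\int|\gamma-z|^2\ge c_1\lfloor T'/(2\tau)\rfloor$. The integral is also at least some $c_2>0$ independent of $r$. Indeed, by (1.12) the arc needs a time bounded from below to move a distance $|x-z|/2$ away from $x$. Together these bounds give $\int|\gamma-z|^2\ge cT/\tau$.

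Now (2.10) yields $Cr\ge c/\log(1/r)$, which is false for small $r$. Hence $\mathcal A=\mathcal Z$. □

**Remark 2.7.** Suppose that $h_{\rm top}=0$ and (H3) fails. By Theorems 2.4 and 2.6, the class of admissible monotone gains then lies strictly between the monotone gains in $L^{3/2}$ and all monotone gains. We do not determine it in general.

## 3 Examples

Hypothesis (H2) is assumed in all examples.

**Example 3.1.** Let $H=H(p)$ be a smooth Tonelli Hamiltonian with $H(0)=0$, for instance $\frac12|p|^2$. We may take $w=0$. Then $U=0$, $\phi$ is a translation flow and $\mathcal A=M$, so (H3) holds. By Jensen's inequality, the roots are the constants.

By Theorem 2.5, the procedure with $\alpha=(1+t)^{-a}$ converges for $\frac35<a\le1$, and tends to $-\infty$ for $\frac12<a\le\frac35$.

**Example 3.2.** Let $d=1$ and $H=\frac12(p+P)^2-\sin^2\pi x-e(P)$, where the constant $e(P)$ makes (1.1) solvable. Put $P_0=2\sqrt2/\pi$. The Aubry sets of the pendulum are well known.

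- If $|P|<P_0$, the Aubry set is the hyperbolic equilibrium, and every gain is admissible.
- If $|P|>P_0$, it is a rotating orbit, and a monotone gain is admissible exactly when it lies in $L^{5/3}$.
- If $|P|=P_0$, it is the equilibrium together with a homoclinic orbit, and Remark 2.7 applies.

**Example 3.3.** Let $\beta$ be a smooth vector field, let $V\ge0$ be smooth, and put
$$H=\tfrac12|p|^2+\beta(x)\cdot p-V(x),\qquad L=\tfrac12|v-\beta(x)|^2+V(x). \tag{3.1}$$
Suppose that $\{V=0\}$ carries a $\beta$-invariant probability measure. The zero function is a subsolution, and Poincaré recurrence gives long loops of arbitrarily small action. So (H1) holds. By (K2), $\mathcal A$ lies in $\{V=0\}$ and contains the support of every such measure. The flow on $\mathcal A$ is that of $\beta$.

In particular, let $V=0$ and let $\beta$ be divergence free with positive topological entropy. Then $\mathcal A=M$, and a monotone gain is admissible exactly when it lies in $L^{3/2}$. For $\alpha=(1+t)^{-2/3}$ we have $X_t/\log t\to-\Gamma<0$ almost surely.

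**Example 3.4.** One might hope to restore convergence by subtracting a time-dependent constant from $X_t$. We prove that this can fail.

*Let $d\ge3$, $X_0=0$, and let $\alpha\notin L^{3/2}$ be a monotone gain. There are a Hamiltonian (3.1) satisfying (H1) and points $z_1,z_2$ such that, almost surely, $X_t(z_1)-X_t(z_2)$ has no limit.*

a) Take disjoint closed balls $D_1,D_2$ with centres $z_1,z_2$. Choose $\beta$ vanishing at both centres, such that every neighbourhood of either centre contains a compact invariant set of positive entropy. For this, place suspended horseshoes with rapidly decreasing speeds in disjoint balls accumulating at $z_1$ and $z_2$.

Fix a smooth $V_0\ge0$ with zero set $D_1\cup D_2$. Let $\mathcal V$ be the set of smooth $V\ge V_0$ that vanish to infinite order at $z_1$ and $z_2$. It is closed in $C^\infty(M)$. There is $c_0>0$ such that, for all $V\in\mathcal V$, every curve joining the two balls has $\int L\ge2c_0$.

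Say that $V$ has *type 1* if its zero set consists of $z_2$ and a compact neighbourhood of $z_1$ in the interior of $D_1$. Define *type 2* symmetrically. Each type is dense in $\mathcal V$. Indeed, by flatness $V$ can be cut off near one centre with a small change in $C^\infty$, and one then adds a small function with the required zero set.

b) Put $\Delta^i_s=Y_s(z_i)-\min Y_s$. We claim that for $V$ of type 1,
$$\limsup_{s\to\infty}\Delta^2_s\ge2c_0\quad\text{almost surely.} \tag{3.2}$$
Increase $V$ inside $D_1$ so that $z_2$ becomes its only zero. Let $Y'$ be the corresponding solution, with the same noise. By Theorem 2.4, Example 3.3 and the variational principle for entropy,
$$Y_s/\Theta(s)\to-\Gamma<0,\qquad Y'_s/\Theta(s)\to0 .$$

A curve ending at $z_2$ that avoids $D_1$ during $[r,s]$ gives a value at least $Y'_s(z_2)-\|Y_r-Y'_r\|$ in (1.9). So for each $r\ge1$ and all large $s$, a curve $\gamma$ that attains $Y_s(z_2)$ up to $1/r$ must visit $D_1$ during $[r,s]$. Let $s_1$ be its last visit. Near-optimality passes to subarcs, so
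$$\int_{s_1}^{s'}L+N_{s_1,s'}(\gamma)\le Y_{s'}(\gamma_{s'})-Y_{s_1}(\gamma_{s_1})+1/r,\qquad s_1\le s'\le s. \tag{3.3}$$

Fix a small $\varrho>0$. Outside $D_1\cup B(z_2,\varrho)$ we have $L\ge c_\varrho>0$. Let $r\to\infty$, with $s'-s_1\le T$ for a fixed $T$. By (1.12), the left-hand side of (3.3) is $(1+o(1))\int L+o(1)$. By (2.1), the right-hand side is at most $C_0+o(1)$, where $C_0$ bounds the oscillation of the roots. Take $T=(C_0+1)/c_\varrho$. For large $r$, the curve must then enter $B(z_2,\varrho)$ at some time $s_2\in[s_1,s_1+T]$.

Now use (3.3) with $s'=s_2$, together with (2.1) and the Lipschitz bound on the roots. This gives $\Delta^2_{s_2}\ge2c_0-C\varrho-o(1)$, which proves (3.2).

c) For $i=1,2$ and $n\ge1$, consider the set of $V\in\mathcal V$ with
$$\mathbf P\Big(\sup_{s\ge n}\Delta^i_s>c_0\Big)>1-\frac1n .$$
It is dense by a) and b). It is open by Fatou's lemma, since replacing $V$ by $\tilde V$ changes $Y_s$ by at most $s\|V-\tilde V\|$. The set of $V$ that are positive outside $B(z_1,1/n)\cup B(z_2,1/n)$ is also open and dense. By Baire's theorem, some $V$ lies in all these sets.

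For this $V$ we have $\mathcal A=\{z_1,z_2\}$, and $\limsup_s\Delta^i_s\ge c_0$ almost surely for both $i$. By (K3), every root attains its minimum on $\mathcal A$, so (2.1) gives $\min\{\Delta^1_s,\Delta^2_s\}\to0$. Therefore $Y_s(z_1)-Y_s(z_2)=\Delta^1_s-\Delta^2_s$ has upper limit at least $c_0$ and lower limit at most $-c_0$. □
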